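# Is There a Last Word? Reversals of the Verdict in Randomly Growing Discussions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online discussion is a tree of comments that support or attack one another, and argumentation theory decides which comments are currently justified. A single new reply can overturn the verdict on the original thesis. We ask whether this ever stops. We use the recursive acceptance rule of Boschi, Young, Joglekar, Cammarota and Sastry. Each new reply chooses a comment that has $k$ replies with weight $f(k)$, where $f(0)=1$ and $f$ grows at most linearly, and is supportive independently with probability $q$.

For every $q>0$ the expected number of reversals is finite. We compute it for uniform and scale-free attachment; for a balanced scale-free discussion it is $16/e^2$. For $q=0$ and nondecreasing $f$ we prove a zero-one law with an exact integral test, and the threshold turns out to be logarithmic. The verdict almost surely changes forever if $\liminf f(k)/\log k=0$, and it settles if this lower limit is at least $1$. In between, the behaviour is not monotone: increasing $f$ can turn a discussion that settles into one that never does.

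## 1 Introduction

A reader of a long online debate wants to know whether its thesis has survived. Boschi et al. [3] answer this by viewing the debate as a reply tree. A comment is *justified* when all its supporting replies are justified and none of its attacking replies is. They study where justified comments lie in random trees and in debates from the platform Kialo. They find that the unanswered comments, the leaves, largely decide the outcome, and in this sense have the last word.

A live discussion, however, keeps growing. In the preferential attachment model of [3], every leaf is eventually answered and the thesis keeps receiving new attacks. Each verdict is therefore provisional. Call a reply a *reversal* if its arrival changes the status of the thesis, and let $R$ be the total number of reversals. If $R$ is finite, the discussion has a last word in a literal sense: after some reply, nothing that is said changes the verdict. This paper asks when that happens.

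**Discussion of results.** The model has two inputs. One is the probability $q$ that a reply is a support. The other is the weight $f(k)$ with which a comment that has $k$ replies attracts the next one. We assume that $f(0)=1$ and that $f$ grows at most linearly.

Any positive amount of support makes $\mathbb E R$ finite (Theorem 1). Each direct reply then counts against the thesis with probability bounded away from zero, so an old thesis is hard to rescue. The wait for the last word can still be long. In the scale-free model of [3] with $q=1/2$ there are $16/e^2\approx 2.17$ reversals on average, but the position of the last one has infinite mean (Theorem 2).

The harder case is $q=0$, where every reply attacks. The thesis can stay defeated only if at every moment one of its attackers is justified. Those attackers obey the same law as the thesis, so whatever makes comments easier to defeat also makes them weaker attackers. For nondecreasing $f$ we resolve this feedback by an integral test (Theorem 3), and deduce that the threshold for $f$ is logarithmic (Theorem 4). For example, $f(k)=(\log(e+k))^\alpha$ with $\alpha\ge0$ gives a last word exactly when $\alpha\ge1$.

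The paper makes four contributions.

- We show that $\mathbb ER<\infty$ whenever $q>0$ (Section 4.2).
- We compute $\mathbb ER$ for uniform and scale-free attachment. For uniform attachment with $q=0$, the $n$th reply is a reversal with probability exactly $1/n$ (Section 4.3).
- For $q=0$ and nondecreasing $f$, we show that either $\mathbb ER<\infty$ or $R=\infty$ almost surely, and give a necessary and sufficient condition (Sections 5.1 to 5.3).
- In the same setting we locate the threshold, and find functions $f_1\le f_2$ such that $f_1$ gives a last word and $f_2$ does not (Section 5.4).

## 2 Related Work

Boschi et al. [3] derive a recursion for the probability of being justified at each level of a homogeneous tree, and simulate scale-free trees of fixed size. They suggest highlighting comments that are vulnerable to future attacks, but do not follow a verdict through time.

The closest mathematical work is by Janson [11]. For $q=0$ the justified comments are his *essential* nodes, which he uses to compute independence numbers of random trees. He embeds the tree in a branching process and characterises the probability $p(t)$ that the root is essential at time $t$. He solves his equation for uniform and linear attachment. We use the same embedding and the same function, and at $q=0$ our differential equations for $p$ in Section 4.3 reduce to his. These results describe the root at one time. Counting reversals requires its joint behaviour at different times.

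Eventual stabilisation in growing networks has been studied for other quantities, such as the vertex of largest degree [5, 10] and the centroid [12].

For $q=0$ our question is a random covering problem, since the periods in which the attackers are justified must cover a half-line. Shepp [17] and Athreya, Roy and Sarkar [2] treat covering by arcs and cubes whose sizes are prescribed or have a given law. Here the law of the covering sets is not given: it equals the law of the set left uncovered. We borrow the second moment method for an occupation time, which is standard in covering problems and in dynamical percolation [8].

### 2.1 Change and Stability in Argumentation Theory

Cayrol et al. [4] classify the effects of adding one argument to a framework. Mailly and Rossit [15] call a status stable if no additions from a given finite universe can change it. In our model a future reversal is always possible when $q<1$, and the question is whether it occurs.

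Holroyd and Martin [9] study the game equivalent to the case $q=0$ on Galton–Watson trees. Guo et al. [7] study how the answer changes as a fixed tree of exceptions is read to greater depth. In both, a node's replies are given once and for all. We know of no earlier analysis of reversals in a tree whose nodes keep acquiring replies.

## 3 Argumentation Theory and Growing Reply Trees

### 3.1 Justified Comments and Reversals

A discussion is a finite rooted tree. The root is the *thesis*, and every other comment either supports or attacks its parent. Replies to the thesis itself are called *direct*.

A reply is an *objection* if it is a justified attack or an unjustified support. A comment is *justified* if none of its replies is an objection, so in particular leaves are justified. This is the recursive rule of [3, Section 4.1], which we take as our definition. Without supports it is Dung's grounded semantics [6].

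**Example 1.** Reply 1 supports the thesis, which stays justified. Reply 2 attacks reply 1, and the thesis becomes unjustified. Reply 3 attacks reply 2 and restores the thesis. Reply 4 attacks the thesis directly and defeats it again. Reply 5 attacks reply 3, which gives the thesis a second objection but does not change its status. The reversals are replies 2, 3 and 4.

### 3.2 The Growth Model

An *attachment function* is a map $f:\{0,1,2,\dots\}\to(0,\infty)$ with $f(0)=1$ and $f(k)\le C(k+1)$ for some constant $C$. We start from the thesis alone. Each new reply picks its parent with probability proportional to $f(k)$, where $k$ is the parent's current number of replies. It is a support with probability $q$, independently of everything else.

*Uniform attachment* is $f\equiv1$. The *scale-free model* of [3] attaches the first reply to the thesis and then uses the degree as the weight. This is $f(k)=k+1$, except that the thesis has weight $k$.

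We use the standard continuous-time embedding [1, 16], in which a comment with $k$ replies receives another at rate $f(k)$. The successive trees have the law just described. With $n$ comments the total rate is at most $2Cn$, so the number of comments at any fixed time has finite mean. Each reply starts an independent copy of the whole process.

We use the following notation.

- $\sigma_1<\sigma_2<\cdots$ are the arrival times of the direct replies, with $\sigma_0=0$. The number that have arrived by time $t$ is $\xi(t)$.
- $X(t)$ is the indicator that the thesis is justified at time $t$, and $p(t)=\mathbb EX(t)$.
- $I(t)=\int_0^tp(s)\,ds$ and $I_\infty=\lim_{t\to\infty} I(t)$.
- $F(t)<\infty$ is the expected number of reversals by time $t$.
- $Y_i(x)$ is the indicator that the $i$th direct reply is an objection at age $x$.

The processes $Y_i$ are independent, identically distributed, and independent of $(\sigma_j)$. For $x\ge0$ their mean is
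$$v(x)=q+(1-2q)p(x).$$
We set $p$, $v$ and $Y_i$ to zero at negative arguments, so that $X(t)=\prod_i(1-Y_i(t-\sigma_i))$. An arrival at a fixed time has probability zero, so $p$ and $F$ are continuous on $[0,\infty)$.

We also use the Mecke formula [14, Theorem 4.1]. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$ and a measurable $H\ge0$, it states that
$$\mathbb E\sum_{z\in\Pi}H(z,\Pi)=\int\mathbb EH(z,\Pi\cup\{z\})\,\nu(dz).$$

## 4 A Probabilistic Model of Reversals

### 4.1 The Expected Number of Reversals in a Time Interval

The process $Y_i$ jumps at age $0$ if the reply is an attack. Afterwards it jumps whenever the reply changes status. Its jump times therefore have mean measure $\mu=(1-q)\delta_0+dF$.

Such a jump is a reversal exactly when no other direct reply is an objection at that moment. Conditioning on $(\sigma_j)$ gives, for $0\le T<T'$,
$$F(T')-F(T)=\int_{[0,T']}\mu(dx)\;\mathbb E\sum_{i\ge1}\mathbf 1\{T<\sigma_i+x\le T'\}\prod_{j\ne i}\bigl(1-v(\sigma_i+x-\sigma_j)\bigr).\tag{1}$$
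Define
$$\rho(T)=\sup_{x\ge0}\;\mathbb E\sum_{i\ge1}\mathbf 1\{\sigma_i+x>T\}\prod_{j\ne i}\bigl(1-v(\sigma_i+x-\sigma_j)\bigr).$$

**Lemma 1.** If $\rho(T)<1$ for some $T$, then $\mathbb ER<\infty$.

*Proof.* By (1), $F(T')\le F(T)+\rho(T)(1+F(T'))$. As $F(T')$ is finite, $F(T')\le(F(T)+1)/(1-\rho(T))$. Let $T'\to\infty$. ∎

### 4.2 Reply Trees with Supports

**Theorem 1.** For every attachment function and every $q>0$, we have $\mathbb ER<\infty$. If also $q<1$, the thesis is almost surely unjustified from some time on.

*Proof.* If $q=1$, every comment is always justified and $R=0$. Otherwise put $b=\max(q,1-q)<1$, so that $1-v(x)\le b$ for $x\ge0$. If $\sigma_i+x>T$, at least $\max(i,\xi(T))$ direct replies are present at time $\sigma_i+x$. Hence
$$\rho(T)\le\mathbb E\sum_{i\ge1}b^{\max(i,\xi(T))-1}.$$
Since $\xi(T)\to\infty$, this tends to zero by dominated convergence, and Lemma 1 applies. Infinitely many direct replies are attacks, and the thesis is unjustified when each of them arrives. This identifies the final status. ∎

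### 4.3 Uniform and Scale-Free Reply Trees

For these two models, Equation (1) can be solved.

**Theorem 2.** Let $0\le q<1$.

1. Under uniform attachment with $q>0$,
$$\mathbb ER=(1-q)\left[\Bigl(\frac{1-q}{q}\Bigr)^{1/(1-2q)}-1\right],$$
read as $(e^2-1)/2$ at $q=1/2$. With $q=0$, the $n$th reply is a reversal with probability exactly $1/n$.
2. In the scale-free model,
$$\mathbb ER=(1-q)\exp\int_0^1\frac{1-q+2qx}{1-(1-q)x+(1-2q)x^2}\,dx.$$
This equals $16/e^2$ at $q=1/2$ and $e^{2\pi/(3\sqrt3)}$ at $q=0$.
3. In the scale-free model with $q>0$, the index $\Lambda$ of the last reversal satisfies $\mathbb P(\Lambda>n)=\Theta(n^{-1/2})$.

*Proof.* (1) The $\sigma_i$ form a Poisson process of rate one. Thus $p(t)=\exp(-\int_0^tv)$, and $p'=-p\,(q+(1-2q)p)$. The Mecke formula turns Equation (1), with $T=0$, into
$$F(t)=\int_0^tp(s)\,\mu([0,s])\,ds=\int_0^tp(s)\,(1-q+F(s))\,ds.$$
Hence $F(t)=(1-q)(e^{I(t)}-1)$. For $q>0$, the function $p$ decreases from $1$ to $0$. So $I_\infty=\int_0^1dx/(q+(1-2q)x)$, which gives the formula.

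For $q=0$ we get $p(t)=1/(1+t)$ and $F(t)=t$. The total arrival rate depends only on the number of comments. So the number $N(t)$ of replies is independent of the sequence of trees, and $\mathbb P(N(t)\ge n)=x^n$ with $x=1-e^{-t}$. If $\pi_n$ is the probability that reply $n$ is a reversal, then $\sum_n\pi_nx^n=t=-\log(1-x)$. Therefore $\pi_n=1/n$.

(2) Let $X,p,v,F$ refer to $f(k)=k+1$. The jump times of a birth process with rates $1,2,3,\dots$ form a Poisson process with random intensity $Ve^s\,ds$, where $V$ is standard exponential [13]. Put $y(t)=\int_0^te^sv(t-s)\,ds$. Then
$$p=\mathbb Ee^{-Vy}=\frac1{1+y},\qquad \mathbb E[Ve^{-Vy}]=p^2.$$
Since $y'=y+v$,
$$p'=-p\,(1-p(1-v))=-p\,\bigl(1-(1-q)p+(1-2q)p^2\bigr).\tag{2}$$
The last bracket is positive for $p\in[0,1]$, so $p$ decreases from $1$ to $0$.

Apply the Mecke formula to Equation (1) conditionally on $V$. This gives $F'=p^2z$, where $z(t)=\int_{[0,t]}e^{t-x}\mu(dx)$. Thus $z(0)=1-q$ and $z'=z+F'=z(1+p^2)$. Together with Equation (2),
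$$(pz)'=(1-v+p)\,p^2z=(1-v+p)F'.\tag{3}$$

Now take the scale-free model, and start the clock at the first reply. A thesis with $k$ replies has weight $f(k-1)$. So the discussion is an $f$-discussion with one extra, independent direct reply born at time $0$. The status of the thesis is $X(t)(1-Y(t))$, where $Y$ is an independent copy of $Y_1$. By (3), the expected number of reversals by time $t$ is
$$(1-q)+\int_0^t(1-v)\,dF+\int_0^tp\,dF=p(t)z(t).$$
Also by (3), $(\log pz)'=p\,(1-q+2qp)$. Integrating, and changing the variable from $t$ to $p$ by Equation (2), gives the formula. The integral is $5\log2-2$ at $q=1/2$ and $2\pi/(3\sqrt3)$ at $q=0$.

(3) Let $b_n$ be the expected number of reversals after reply $n$. Since $v\ge\min(q,1-q)$, we have $p(t)=O(e^{-t})$. As $pz$ is bounded, Equation (3) shows that the expected number of reversals after time $t$ is $O(e^{-t})$.

This expectation equals $\mathbb Eb_{N(t)}$, because $N(t)$ is again independent of the sequence of trees. Here $N(t)$ is geometric with mean $e^{2t}$. At $t=\frac12\log n$ we have $\mathbb P(N(t)\le n)\ge1-1/e$. Since $b_n$ is nonincreasing, $\mathbb P(\Lambda>n)\le b_n=O(n^{-1/2})$.

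Conversely, after $n$ replies the thesis has only one direct reply with probability $\prod_{j=1}^{n-1}(1-\frac1{2j})=\Theta(n^{-1/2})$. The sign of that reply is independent of everything else, so the thesis is then justified with probability at least $\min(q,1-q)$. A direct attack arrives later almost surely, so in that case $\Lambda>n$. ∎

The constant $e^{2\pi/(3\sqrt3)}$ also appears in [11, Example 6.2]. In our terms, its reciprocal is the limiting fraction of unjustified comments for $f(k)=k+1$ and $q=0$.

## 5 Removing Supports from the Discussion

Throughout this section $q=0$ and $f$ is a nondecreasing attachment function. Thus $f\ge1$ and $v=p$. The proof of Theorem 1 no longer works, because an old attack is unlikely to be an objection.

**Theorem 3.** Let $q=0$ and let $f$ be nondecreasing.

1. If $\int_1^\infty p(t)\log t\,dt<\infty$, then $\mathbb ER<\infty$.
2. If $\int_1^\infty p(t)\log t\,dt=\infty$, then $R=\infty$ almost surely.

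Intuitively, at the threshold direct attacks arrive at a rate of order $\log t$. A spell in which the thesis is justified then lasts about $1/\log t$, so the integral counts spells. We prove the two parts in Sections 5.2 and 5.3, and apply the test in Section 5.4.

### 5.1 The Probability of Being Justified Given the Age

Write $\gamma(t)=f(\xi(t))$. Take a unit-rate Poisson process $\Pi$ on $(0,\infty)^2$. Regard each point $(s,y)$ as a potential direct reply born at time $s$, carrying its own independent discussion. The point is *accepted* if $y\le\gamma(s-)$. The accepted points have the law of the direct replies.

Since $f$ is nondecreasing, induction over the accepted points gives a comparison.

> **(M)** Suppose two theses use the same points after some time, and the first has at least as many replies at that time. Then the first accepts every later point that the second accepts.

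For a deterministic function $\lambda$, let $\Pi_\lambda$ consist of the points with $y\le\lambda(s)$. The number of them that are born in a set $S$ and are justified at time $t$ is Poisson with mean $\int_S\lambda(s)p(t-s)\,ds$. All points of $\Pi_1$ are accepted. Put
$$r(t,u)=\mathbb P\bigl(X(t)=X(t+u)=1\bigr).$$

**Lemma 2.** The function $p$ is nonincreasing, $r(t,u)\le p(t)e^{-I(u)}$, and $tp(t)\le I(t)\le\log(1+t)$.

*Proof.* Post a second thesis at time $d$. By (M), it is justified whenever the first is, so $p(t+d)\le p(t)$.

If $X(t+u)=1$, then no point of $\Pi_1$ born in $(t,t+u]$ is justified at time $t+u$. That event has probability $e^{-I(u)}$ and is independent of $X(t)$. This proves the bound on $r$.

Taking $t=0$ gives $(e^I)'\le1$, so $I(t)\le\log(1+t)$. Monotonicity gives $tp(t)\le I(t)$. ∎

We next replace $\gamma$ by a deterministic rate. Since $f$ may have large jumps, we express the error as a shift in time. Let $m_k=\mathbb E\sigma_k=\sum_{j<k}1/f(j)$. Put $g(s)=f(k)$ for $m_k\le s<m_{k+1}$, and $g(s)=0$ for $s<0$. Define
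$$h(t)=\int_0^\infty g(t-x)p(x)\,dx,\qquad\varepsilon(t)=2e^{-t^{1/3}/12}.$$
Both $g$ and $h$ are nondecreasing, and $h(t)\le g(t)I(t)$. Also $k/f(k)\le m_k\le k$, which gives $g(s)\ge f(\lfloor s\rfloor)$ for $s\ge0$.

**Lemma 3.** Let $t\ge1$ and $w=t^{2/3}$. With probability at least $1-\varepsilon(t)$, we have $g(s-w)\le\gamma(s-)\le g(s+w)$ for all $s\in(0,t]$. Consequently,
$$e^{-h(t+t^{2/3})}-\varepsilon(t)\le p(t)\le e^{-h(t-t^{2/3})}+\varepsilon(t).\tag{4}$$

*Proof.* Let $K$ be the first index with $m_K>2t$, so that $m_K\le3t$. The martingale $\sigma_k-m_k$ has independent centred exponential increments with rates $f(j)\ge1$. For $|\lambda|\le1/2$,
$$\log\mathbb Ee^{\lambda(\sigma_K-m_K)}\le\lambda^2\sum_{j<K}f(j)^{-2}\le3t\lambda^2.$$
Apply Doob's inequality with $\lambda=\pm w/(6t)$. Outside an event of probability at most $\varepsilon(t)$, we get $|\sigma_k-m_k|<w$ for all $k\le K$.

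In that case $\sigma_K>t$. So each $s\in(0,t]$ lies in some $(\sigma_k,\sigma_{k+1}]$ with $k<K$. Then $m_k<s+w$ and $s-w<m_{k+1}$, which proves the first claim.

On this event, the accepted points born by time $t$ include those of $\Pi_{g(\cdot-w)}$ and are included in $\Pi_{g(\cdot+w)}$. The mean numbers of points of these two processes that are justified at time $t$ are $h(t-w)$ and at most $h(t+w)$, respectively. This gives (4). ∎

### 5.2 Discussions with a Last Word

*Proof of Theorem 3(1).* We first show that
$$\rho(T)\le\int_T^\infty\mathbb E[\gamma(t)X(t)]\,dt.\tag{5}$$
Fix $x\ge0$, and apply the Mecke formula for $\Pi$ to the sum in the definition of $\rho(T)$. An inserted point $(s,y)$ is accepted if $y\le\gamma(s-)$. By (M), all points accepted before the insertion remain accepted. The product over the other replies is therefore at most
$$\prod_j(1-p(s+x-\sigma_j))=\mathbb E[X(s+x)\mid(\sigma_j)].$$
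Integrate over $y$, use $\gamma(s-)\le\gamma(s+x)$, and substitute $t=s+x$. This gives (5).

By Lemma 1, it now suffices to prove that $\int_0^\infty\mathbb E[\gamma X]\,dt=\sum_k a_k$ is finite, where
$$a_k=f(k)\,\mathbb E\int_{\sigma_k}^{\sigma_{k+1}}X(t)\,dt.$$
The gaps $\tau_j=\sigma_{j+1}-\sigma_j$ are independent exponentials with rates $f(j)$. Integrating out $\tau_k$ shows that
$$a_k=\mathbb E\prod_{j=1}^k\bigl(1-p(\tau_j+\dots+\tau_k)\bigr).$$
The product is nondecreasing in each gap, and the gaps decrease stochastically with $j$. Dropping the factor $j=1$ from $a_{k+1}$ therefore gives $a_{k+1}\le a_k$. So it is enough to sum $a_{2k}$ over $k\ge2$. Put $A=2/I(1)$, and write $\mathrm{Po}(\lambda)$ for a Poisson variable with mean $\lambda$.

*Indices with $f(k)\ge A\log k$.* In $a_{2k}$ keep only the $k$ factors with $j>k$, and lower the rates of their gaps to $A\log k$. This gives $a_{2k}\le\mathbb E\prod_{i\le k}(1-p(S_i))$, where $S_1<S_2<\cdots$ is a Poisson process of rate $A\log k$. If $S_k>1$, the product is at most $\prod_{S_i\le1}(1-p(S_i))$, whose mean is $k^{-AI(1)}$. Hence
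$$a_{2k}\le k^{-2}+\mathbb P(\mathrm{Po}(A\log k)\ge k),$$
which is summable.

*Indices with $f(k)<A\log k$.* Split according to whether $\sigma_k\le\sqrt k$. For $t>\sqrt k$ we have $f(k)<2A\log t$, so
$$a_{2k}\le a_k\le\mathbb P(\sigma_k\le\sqrt k)+2A\,\mathbb E\int_{\sigma_k}^{\sigma_{k+1}}\mathbf 1\{t>1\}X(t)\log t\,dt.$$
The first term is at most $\mathbb P(\mathrm{Po}(A\sqrt k\log k)\ge k)$, which is summable. The second terms sum to at most $2A\int_1^\infty p(t)\log t\,dt<\infty$. ∎

### 5.3 Discussions without a Last Word

We need to show that verdicts at different times are nearly independent. For $t\ge1$ define
$$\tilde p(t)=e^{-h(t-t^{5/6})}+t^{-3}.$$
Apply (4) at $t$ and at $t-2t^{5/6}$, and use Lemma 2. For large $t$ this gives
$$p(t)\le\tilde p(t)\le p(t-2t^{5/6})+2t^{-3}=O(t^{-1}\log t).\tag{6}$$
We measure the dependence at lag $u>0$ by
$$\theta(u)=\sup_{y>0}\frac1{I(y)}\int_0^yr(x,u)\,dx\in[0,1].$$

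**Lemma 4.** Let $t\ge1$, $u>0$ and $t'=t+u$.

1. If $t'\le t^{5/4}$, then $r(t,u)\le\tilde p(t)^{1-\theta(u)}\,\tilde p(t')+\varepsilon(t')$.
2. If $t'>t^{5/4}$, then $r(t,u)\le p(t)\,\tilde p(t')+\varepsilon(t')$.

*Proof.* Let $w\ge t'^{2/3}$. By Lemma 3, outside an event of probability at most $\varepsilon(t')$, every point of $\Pi_{g(\cdot-w)}$ born by time $t'$ is accepted.

(1) Take $w=t'^{2/3}\le t^{5/6}$. By inclusion and exclusion, the number of points of $\Pi_{g(\cdot-w)}$ that are justified at $t$ or at $t'$ is Poisson with mean
$$h(t-w)+h(t'-w)-\int_0^\infty g(t-w-x)\,r(x,u)\,dx.$$
The function $x\mapsto g(t-w-x)$ is nonnegative and nonincreasing, so it is a mixture of indicators of intervals starting at $0$. The integral is therefore at most $\theta(u)h(t-w)$. Hence
$$r(t,u)\le e^{-(1-\theta(u))h(t-w)}\,e^{-h(t'-w)}+\varepsilon(t'),$$
and the claim follows because $h$ is nondecreasing.

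(2) Take $w=t'^{5/6}>t$. All points of $\Pi_{g(\cdot-w)}$ are born after time $t$, so they are independent of $X(t)$. The probability that none of them is justified at $t'$ is $e^{-h(t'-w)}\le\tilde p(t')$. ∎

The quantity $\theta$ is defined through $r$, and Lemma 4 bounds $r$ through $\theta$. A crude bound on $\theta$ therefore improves itself.

**Lemma 5.** We have $1-\theta(u)\ge\frac25\min(u,1)$ for all $u>0$, and $\theta(u)=O(u^{-1/7})$ as $u\to\infty$. Moreover,
$$r(t,u)=O(t^{-4/3})\quad\text{uniformly in }u\ge1\text{ with }t+u\le t^{5/4}.\tag{7}$$

*Proof.* Lemma 2 gives $1-\theta(u)\ge1-e^{-I(u)}$. The right side is increasing and concave, and vanishes at $0$. An unanswered thesis is justified, so $p(t)\ge e^{-t}$ and $I(1)\ge1-1/e$. Thus $1-e^{-I(1)}>2/5$, which proves the first claim.

For $u\ge1$ with $t+u\le t^{5/4}$, Lemma 4(1) and (6) now give $r(t,u)=O((t^{-1}\log t)^{7/5})$. This implies (7).

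Let $u$ be large. For $x\ge u^{5/6}$ we have $x+u\le x^{5/4}$, so (7) applies to $r(x,u)$. For smaller $x$ we use $r(x,u)\le p(u)$. Thus
$$\int_0^\infty r(x,u)\,dx\le u^{5/6}p(u)+O(u^{-5/18})=O(u^{-1/7}).$$
Dividing by $I(1)$ bounds the ratio in the definition of $\theta(u)$ for $y\ge1$. For $y<1$ the ratio is at most $p(u)/p(1)=O(u^{-1/7})$. ∎

*Proof of Theorem 3(2).* Let $M=\int_1^Tp(t)\log t\,dt$, which tends to infinity with $T$. Fix $\eta>0$ and then any sufficiently large $t_0$. Put
$$W=\int_{t_0}^TX(t)\log t\,dt.$$
As $T\to\infty$ we have $\mathbb EW=(1+o(1))M$. By (6) and the substitution $s=t-2t^{5/6}$,
$$\int_{t_0}^T\tilde p(t)\log t\,dt\le(1+o(1))M.\tag{8}$$
With $u=t'-t$, the second moment is
$$\mathbb EW^2=2\iint_{t_0\le t<t'\le T}r(t,u)\log t\,\log t'\,dt\,dt'.$$
The error terms $\varepsilon(t')$ in Lemma 4 contribute $O(1)$ in total. We split the rest into three ranges.

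- **$u\le1$.** Here $\tilde p(t)\le t^{-1/2}$, so Lemma 5 gives $\tilde p(t)^{1-\theta(u)}\le(t'-1)^{-u/5}$. For fixed $t'$, the integral of this over $u$ is $O(1/\log t')$. By Lemma 4(1) and (8), this range contributes $O(M)$.
- **$1<u\le t^{1/4}$.** By (7), this range contributes $O\bigl(\int_{t_0}^\infty t^{1/4-4/3}\log^2t\,dt\bigr)=O(1)$.
- **$u>t^{1/4}$.** Here $\theta(u)=O(t^{-1/28})$ and $\tilde p(t)\ge t^{-3}$. So $\tilde p(t)^{-\theta(u)}\le1+\eta$ once $t_0$ is large. In both cases of Lemma 4, the main term is then at most $(1+\eta)\tilde p(t)\tilde p(t')$. By (8), this range contributes at most $(1+\eta+o(1))M^2$.

The Cauchy–Schwarz inequality gives $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$. Letting $T\to\infty$,
$$\mathbb P\bigl(X(t)=1\text{ for some }t\ge t_0\bigr)\ge\frac1{1+\eta}.$$
Let $t_0\to\infty$ and then $\eta\to0$. Almost surely the thesis is justified at arbitrarily large times. It is unjustified at every $\sigma_k$ with $k\ge1$, so $R=\infty$. ∎

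### 5.4 The Logarithmic Threshold

Theorem 3 is stated in terms of $p$. We now turn it into conditions on $f$. Put
$$L=\liminf_{k\to\infty}\frac{f(k)}{\log k}\in[0,\infty].$$
For $c>0$ and $\beta\ge0$, define
$$f_{c,\beta}(k)=1+c\,\bigl[\log(1+k)+\beta\log(1+\log(1+k))\bigr].$$
These functions are increasing and have $L=c$.

**Theorem 4.** Let $q=0$ and let $f$ be a nondecreasing attachment function.

1. If $L=0$, then $R=\infty$ almost surely.
2. If $L\ge1$, then $\mathbb ER<\infty$.
3. If $f=f_{c,\beta}$ with $\beta<1$, then $\mathbb ER<\infty$ for every $c>0$.
4. There is an absolute constant $c_0>0$ such that, if $f=f_{c,\beta}$ with $\beta\ge1$ and $c<c_0$, then $R=\infty$ almost surely.

*Proof.* We begin with two facts.

**(A)** *If $I_\infty<\infty$, then $LI_\infty\ge1$.* Otherwise choose $a>L$ with $aI_\infty<1$. Infinitely many $k$ satisfy $f(k)\le a\log k$. For these put $t=k/(2a\log k)$, so that $2t\le m_k$. Then $h(2t)\le aI_\infty\log k$. By (4),
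$$tp(t)\ge t\bigl(k^{-aI_\infty}-\varepsilon(t)\bigr)\to\infty,$$
which contradicts $tp(t)\le I_\infty$.

**(B)** *If $L>0$ and $LI_\infty>1$, then $\mathbb ER<\infty$.* Choose $a<L$ and $y<\infty$ with $aI(y)>1$. For large $t$,
$$h(t-t^{2/3})\ge g(t/2)I(y)\ge aI(y)\log(t/2).$$
So $p(t)=O(t^{-aI(y)})$ by (4), and Theorem 3(1) applies.

(1) Fact (A) gives $I_\infty=\infty$, and Theorem 3(2) applies.

(2) The thesis is justified when it is unanswered, and also when the discussion is a chain of two attacks. So $p(t)>e^{-t}$ for $t>0$, and $I_\infty>1$. Apply (B).

(3) By (B), it suffices to rule out $cI_\infty\le1$. Suppose this holds, and put $d(t)=1-cI(t)$. Then $d(t)\ge c\int_t^\infty p\ge0$.

If $m_k\le s$, then $k/f(k)\le s$, and so $k=O(s\log s)$. Hence
$$g(s)\le c\,(\log s+(1+\beta)\log\log s)+O(1).$$
Use $h(2t)\le g(2t)I(2t)$ in Equation (4). For large $t$ and some $c_1>0$,
$$p(t)\ge c_1\,t^{-1+d(2t)}(\log t)^{-1-\beta}.\tag{9}$$
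Drop $d(2t)$ and integrate over $[t,t^2]$. This gives $d(t)\ge c_2(\log t)^{-\beta}$ for some $c_2>0$. Since $\beta<1$, the factor $t^{d(2t)}$ then grows faster than every power of $\log t$. By (9), $p(t)\ge1/t$ for large $t$, which contradicts $I_\infty<\infty$.

(4) Let $c\le1$. All constants in this part are absolute. We will show that $cI(t)$ stays below the curve $1-1/\log t$.

We first bound $g$ from below. We have $g(s)\ge f(\lfloor s\rfloor)\ge c\log s$. If $s\ge4$ and $m_k\le s<m_{k+1}$, then
$$k+1=\int_0^{m_{k+1}}g\ge\max\Bigl(s,\ \frac c4\,s\log s\Bigr).$$
Since $\beta\ge1$ and $1+c\log c\ge0$, it follows that
$$g(s)=f(k)\ge c\,(\log s+2\log\log s-\log4)\qquad(s\ge4).$$
The functions $x\mapsto g(z-x)$ and $p$ are both nonincreasing. For large $z$, Chebyshev's integral inequality therefore gives
$$h(z)\ge\frac{I(z)}z\int_0^zg\ge cI(z)\,(\log z+2\log\log z-O(1)).$$

Take $z=t-t^{2/3}$. By concavity, $I(z)\ge(1-t^{-1/3})I(t)$. If $t$ is large and $cI(t)=1-1/\log t$, we obtain $h(z)\ge\log t+2\log\log t-O(1)$. By Equation (4), there are constants $C_0\ge1$ and $t_1\ge e^2$ such that
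$$t\ge t_1\ \text{ and }\ cI(t)=1-\frac1{\log t}\quad\Longrightarrow\quad p(t)\le\frac{C_0}{t\log^2t}.\tag{10}$$

Let $c<c_0:=\min\{1/C_0,\ 1/(2\log(1+t_1))\}$. By Lemma 2, $cI(t_1)<1/2\le1-1/\log t_1$. Suppose $cI$ first meets the curve at a time $t>t_1$. Comparing derivatives there gives $cp(t)\ge1/(t\log^2t)$, which contradicts (10). Hence $cI(t)<1-1/\log t$ for all $t\ge t_1$.

In particular $I_\infty\le1/c$, and then (A) gives $I_\infty=1/c$. Therefore
$$\int_1^\infty p(t)\log t\,dt=\int_1^\infty\frac{I_\infty-I(t)}t\,dt\ge\int_{t_1}^\infty\frac{dt}{c\,t\log t}=\infty,$$
and Theorem 3(2) applies. ∎

For $c<c_0$, the function $f_{c,0}$ gives a last word, while the larger function $f_{c,1}$ does not. Intuitively, the extra attention brings more attacks on the thesis, but it also brings faster rebuttals of those attacks, and here the second effect wins.

The proof of part 4 also shows that the factor $\log t$ in Theorem 3 is needed. In those examples $I_\infty=1/c$ is finite. The thesis is thus justified for a finite total time, yet it is reinstated infinitely often.

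## 6 Conclusions and Future Work

We asked whether the verdict of a randomly growing discussion settles, for attachment functions of at most linear growth. It does whenever supports occur with positive probability. Without supports, and for nondecreasing attachment, it settles exactly when $\int_1^\infty p(t)\log t\,dt$ is finite. Uniform attachment fails this test, while every $f(k)=(k+1)^\alpha$ with $0<\alpha\le1$ passes it.

These results also expose a limitation of the acceptance rule. When $q<1$, the only verdict that can become permanent is "unjustified", however rare attacks are. A platform that uses the rule should expect the status of a much-discussed thesis to reflect mainly how much it has been discussed. The majority rule suggested in [3] may behave differently, and it would be natural to count its reversals.

We have not treated superlinear attachment, or attachment functions that are not nondecreasing when $q=0$. We have also not tested the model against data. Time-stamped debates such as those on Kialo could be replayed reply by reply and compared with Theorem 2.

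## References

[1] K. B. Athreya and S. Karlin. 1968. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Annals of Mathematical Statistics* 39.

[2] S. Athreya, R. Roy, and A. Sarkar. 2004. On the coverage of space by random sets. *Advances in Applied Probability* 36.

[3] G. Boschi, A. P. Young, S. Joglekar, C. Cammarota, and N. Sastry. 2019. Who has the last word? Understanding how to sample online discussions. arXiv:1906.04148.

[4] C. Cayrol, F. Dupin de Saint-Cyr, and M.-C. Lagasquie-Schiex. 2010. Change in abstract argumentation frameworks: adding an argument. *Journal of Artificial Intelligence Research* 38.

[5] S. Dereich and P. Mörters. 2009. Random networks with sublinear preferential attachment: degree evolutions. *Electronic Journal of Probability* 14.

[6] P. M. Dung. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77.

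[7] Guo et al. 2026. Exceptions to exceptions: how deep must a rule be read? arXiv:2604.23585.

[8] O. Häggström, Y. Peres, and J. E. Steif. 1997. Dynamical percolation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 33.

[9] A. E. Holroyd and J. B. Martin. 2021. Galton–Watson games. *Random Structures & Algorithms* 59.

[10] T. Iyer. 2024. Persistent hubs in CMJ branching processes with independent increments and preferential attachment trees. arXiv:2410.24170.

[11] S. Janson. 2020. On the independence number of some random trees. arXiv:2003.08712.

[12] V. Jog and P.-L. Loh. 2015. Persistence of centrality in random growing trees. arXiv:1511.01975.

[13] D. G. Kendall. 1966. Branching processes since 1873. *Journal of the London Mathematical Society* 41.

[14] G. Last and M. Penrose. 2018. *Lectures on the Poisson Process*. Cambridge University Press.

[15] J.-G. Mailly and J. Rossit. 2020. Stability in abstract argumentation. arXiv:2012.12588.

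[16] A. Rudas, B. Tóth, and B. Valkó. 2007. Random trees and general branching processes. *Random Structures & Algorithms* 31.

[17] L. A. Shepp. 1972. Covering the circle with random arcs. *Israel Journal of Mathematics* 11.
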